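# MONITORING MONOTONE FAILURE RATES USING A PIVOTAL LIKELIHOOD RATIO PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banerjee (2008) showed that, under right censoring, the likelihood ratio statistic for the value of a monotone failure rate at a point converges in distribution to a pivot. We approximate the whole sequence of these statistics, indexed by sample size, by one stationary process free of nuisance parameters. For an increasing failure rate, it suffices that its derivative at the point is positive, and that the probability of being at risk is positive and continuous there. We obtain confidence intervals whose simultaneous coverage over all sample sizes $n\ge m$ tends exactly to the nominal level as $m\to\infty$, and a law of the iterated logarithm with constant $4^{1/3}-1$. Under a slightly stronger local condition, the $p$-values obey the same integral test and Darling–Erdős law as those of the two-sided test for a normal mean. The results extend to points where the failure rate grows like a signed power; the pivot then depends on that power.

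*Key words and phrases:* Asymptotic pivots, Brownian sheet, confidence sequence, Darling–Erdős theorem, law of the iterated logarithm, monotone hazard rate.

## 1. Introduction

The failure rate $\lambda(t)$ measures the immediate risk faced by a unit that has survived to age $t$. Wear often makes it increasing, and recovery after treatment often makes it decreasing. Under such a restriction, a confidence interval for $\lambda(t_0)$ can be found by inverting a nonparametric likelihood ratio statistic $2\log\xi_n(\theta)$. Theorem 3.1 of Banerjee (2008) justifies this for right-censored data: at the true value $\theta_0$, the statistic converges in distribution to a universal variable $\mathbb D$.

That theorem concerns one analysis, at a sample size chosen in advance. Registries and life tests, however, accumulate data and are examined repeatedly. To control the error over all these examinations, one needs the joint behaviour of the statistics at all sample sizes.

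In this paper we determine that behaviour. Under weaker conditions than Banerjee's, we approximate $2\log\xi_n(\theta_0)$ by $\mathbb D(\log n)$, where $\mathbb D(\cdot)$ is a universal stationary process with the law of $\mathbb D$ as its marginal. Banerjee's theorem is the statement about this marginal. The approximation gives asymptotically exact confidence sequences, with no bandwidth and no estimated nuisance parameter. Combined with an analysis of the extremes of $\mathbb D(\cdot)$, it also gives
$$\limsup_{n\to\infty}\frac{2\log\xi_n(\theta_0)}{2\log\log n}=4^{1/3}-1=0.5874\ldots\quad\text{a.s.}$$
when $\lambda'(t_0)>0$. The constant for a normal mean is 1. Under a mild additional condition at $t_0$, we find exactly which decreasing sequences of significance levels lead to infinitely many false rejections, and the limit law of the smallest $p$-value.

## 2. Background

The variable $\mathbb D$ was introduced by Banerjee and Wellner (2001) for current status data. It also arises for monotone response models (Banerjee (2007)), densities (Groeneboom and Jongbloed (2015)), the Cox model (Nane (2015)) and preference learning (Sadhukhan et al. (2026)). In isotonic regression, Deng, Han and Zhang (2021) found the limit at points with vanishing derivatives, and noted that it depends on the order of vanishing. All these results describe the statistic at a single large sample size.

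The closest almost sure result is the law of the iterated logarithm of Dümbgen, Wellner and Wolff (2016) for Grenander's estimator. It concerns the estimator, and its constant involves the unknown derivative. Like them, we find our constant from a variational problem, though for a different functional.

Calibrating a sequential boundary by letting the time of the first analysis grow goes back to Robbins and Siegmund (1970). Waudby-Smith et al. (2024) developed asymptotic confidence sequences, and Musta and Patilea (2026) constructed them for conditional hazards. These methods approximate the estimator by a sum of independent terms, and do not cover the non-normal limits met here. Universal inference (Wasserman, Ramdas and Balakrishnan (2020)) is valid in finite samples, but it uses a different statistic and only bounds the error probability. We know of no earlier limit theory for the sequence $(\xi_n)$.

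Section 3 states the results, Section 4 discusses their limitations, and the Appendix contains the proofs. We first define the limit process.

Fix $\gamma>0$; the usual case is $\gamma=1$. Put $\phi(z)=\operatorname{sgn}(z)|z|^\gamma$ and $\psi(z)=|z|^{1+\gamma}/(1+\gamma)$. Let $\mathcal W$ be the separable Banach space of continuous functions on $\mathbb R$ with $w(0)=0$ and $w(z)=o(|z|)$ at infinity, normed by $\|w\|=\sup|w(z)|/(1+|z|)$. For $w\in\mathcal W$ and $c>0$, set
$$\Delta_{w,c}(b)=\min_{z\ge0}\{w(z)+c\psi(z)-bz\}-\min_{z\le0}\{w(z)+c\psi(z)-bz\}.$$
This function is continuous and nonincreasing, and runs from $+\infty$ to $-\infty$. Define
$$\Phi(w,c)=2\max_{a\in\mathbb R}\int_0^a\Delta_{w,c}(b)\,db .$$
Then $\Phi=\Phi^++\Phi^-$, where $\Phi^+=2\int_0^\infty(\Delta_{w,c})_+$ and $\Phi^-=2\int_{-\infty}^0(\Delta_{w,c})_-$. At most one of these is nonzero.

Let $\mathcal S_cw(z)=\beta^{-1/2}w(\beta z)$, with $\beta=c^{-2/(2\gamma+1)}$. Let $W_s(z)$, $s\ge0$, $z\in\mathbb R$, be a Brownian sheet, that is, a Brownian motion in $\mathcal W$ such that $W_1$ is standard two-sided Brownian motion. Each $\mathcal S_c$ preserves the law of the sheet. Define
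$$B_u=\mathcal S_{e^{u/2}}\big(e^{-u/2}W_{e^u}\big),\qquad \mathbb D(u)=\Phi(B_u,1),\qquad G(x)=P(\mathbb D(0)>x).$$
The law of $\mathbb D(\cdot)$ depends only on $\gamma$.

**Lemma 2.1.**

(a) *$\Phi^\pm$ are Lipschitz on bounded sets on which $c$ is bounded away from zero. $\Phi$ is invariant under $w\mapsto w(-\,\cdot)$, and for $\alpha,c,c'>0$,*
$$\Phi(\alpha w,\alpha c)=\alpha^2\Phi(w,c),\qquad \Phi(w,cc')=\Phi(\mathcal S_cw,c').\tag{2.1}$$

(b) *$\mathbb D(\cdot)$ is continuous and stationary. If $\gamma=1$, then $\mathbb D(0)$ has the law of $\mathbb D$.*

(c) *$\mathbb D(0)>0$ a.s. If $U\ge0$ and $f$ is positive and continuous on $[0,U]$, then $P(\max_{[0,U]}\mathbb D(u)/f(u)=1)=0$.*

## 3. The Sequential Likelihood Ratio Method

**The model with right censoring.** Let $(X_i,Y_i)$ be i.i.d., with $X_i$ independent of $Y_i$. The lifetime $X_i$ has hazard $\lambda$ and cumulative hazard $\Lambda$. The censoring time $Y_i$ has any law on $(0,\infty]$. We observe $T_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$. Write $\overline H(t)=P(T_1\ge t)$ and $N_n(t)=\#\{i\le n:T_i\ge t\}$.

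Let $T_{(1)}<\dots<T_{(k_n)}$ be the distinct values among $T_1,\dots,T_n$, and let $T_{(0)}=0$. Let $d_k$ be the number of failures at $T_{(k)}$, and let $E_k=\int_{T_{(k-1)}}^{T_{(k)}}N_n$. Put $k(t)=\max\{k:T_{(k)}\le t\}$ and $k_0=k(t_0)$. The log-likelihood is
$$l_n=\sum_k(d_k\log\lambda_k-E_k\lambda_k),\qquad 0\le\lambda_1\le\dots\le\lambda_{k_n}.$$
For $\theta>0$, let $\log\xi_n(\theta)$ be its maximum, less its maximum subject to $\lambda_k\le\theta$ for $k\le k_0$ and $\lambda_k\ge\theta$ for $k>k_0$. Without ties, this is Banerjee's statistic.

Let $\theta_0=\lambda(t_0)$. We assume the following.

(i) $\lambda$ is nondecreasing, $t_0>0$, and $\overline H$ is positive and continuous at $t_0$.

(ii) For some $a_0,\gamma>0$, $\ \lambda(t)-\theta_0=(a_0+o(1))\,\phi(t-t_0)$ as $t\to t_0$.

These force $\theta_0>0$. For $\gamma=1$, condition (ii) says only that $\lambda'(t_0)$ exists and is positive. Define
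$$\omega(r)=r^\gamma+\sup_{0<|t-t_0|\le r}\left\{\Big|\frac{\lambda(t)-\theta_0}{a_0\phi(t-t_0)}-1\Big|+|\overline H(t)-\overline H(t_0)|\right\},$$
$$\eta_s=\omega\big(s^{-1/(2\gamma+1)}\log s\big)+s^{-\gamma/(2\gamma+1)}\log^2s .$$
Under (i) and (ii), $\eta_s\to0$ as $s\to\infty$.

**Theorem 3.1.** *Assume (i) and (ii). The data and $\mathbb D(\cdot)$ can be constructed on one probability space so that, as $s\to\infty$,*
$$2\log\xi_{\lfloor s\rfloor}(\theta_0)=\mathbb D(\log s)+O(\eta_s\log\log s)\quad\text{a.s.},\tag{3.1}$$
*and, as $m\to\infty$,*
$$\sup_{s\ge m}\frac{|2\log\xi_{\lfloor s\rfloor}(\theta_0)-\mathbb D(\log s)|}{\log(2+\log(s/m))}\to_p0.\tag{3.2}$$

Taking $\gamma=1$ and $s=m$ in (3.2) recovers Banerjee's theorem. If also $\omega(r)=O(r)$, the error in (3.1) is $O(s^{-1/3}\log^2s\,\log\log s)$.

Put $q=1/\gamma$, and let $\kappa$ be the unique root in $(0,1)$ of
$$\Big(\frac{1-\kappa}{2\kappa}\Big)^{1+q}=\frac{\kappa}{(1+\kappa)(2+q)}.\tag{3.3}$$
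For $\gamma=1$ this reduces to $(1+\kappa)^3=4$.

**Theorem 3.2.** *Under (i) and (ii), $\ \limsup_n 2\log\xi_n(\theta_0)/(2\log\log n)=\kappa$ a.s.*

In particular, intervals with a fixed critical value exclude $\theta_0$ infinitely often.

**Construction of confidence sequences.** Let $f:[0,\infty)\to[0,\infty)$ be continuous, with $f(0)=0$ and $\liminf_{u\to\infty}f(u)/\log u>2\kappa$. For $\gamma=1$, one may take $f(u)=1.2\log(1+u)$. For $0<\alpha<1$, let $c_\alpha$ be the $(1-\alpha)$ quantile of $\mathbb S=\sup_{u\ge0}\{\mathbb D(u)-f(u)\}$. If monitoring starts at sample size $m$, report
$$I_{m,n}=\{\theta>0:2\log\xi_n(\theta)\le c_\alpha+f(\log(n/m))\},\qquad n\ge m.$$

**Theorem 3.3.** *Assume (i) and (ii). Then $\mathbb S$ is finite and has a continuous distribution function, each $I_{m,n}$ is an interval, and*
$$\lim_{m\to\infty}P(\theta_0\in I_{m,n}\text{ for all }n\ge m)=1-\alpha .$$
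*If $f(u)=O(\log u)$ as $u\to\infty$, then for each fixed $m$,*
$$\sup_{\theta\in I_{m,n}}|\theta-\theta_0|=O\big((n^{-1}\log\log n)^{\gamma/(2\gamma+1)}\big)\quad\text{a.s.}$$

**Remark.** The constant $2\kappa$ cannot be lowered. If $\limsup f(u)/\log u<2\kappa$, Theorem 3.2 makes the simultaneous coverage zero, whatever constant replaces $c_\alpha$.

Moreover, $\kappa<2^{-1/2}$ for every $\gamma$. Indeed, the ratio of the left side of (3.3) to the right side is decreasing in $\kappa$, and at $2^{-1/2}$ it equals $(1+q/2)\{(\sqrt2-1)/2\}^q<1$. Thus, under (i) and (ii), the critical value $\sqrt2\log\log n$ almost surely gives only finitely many false rejections, without knowledge of $\gamma$.

**Repeated significance tests.** Let $p_n=G(2\log\xi_n(\theta_0))$ be the usual asymptotic $p$-value. For finer results we add a condition.

(iii) $\omega(r)\log\log(1/r)\to0$ as $r\to0$.

For $\gamma=1$, this holds if $\lambda'$ and $\overline H$ are Hölder continuous, of any order, near $t_0$.

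**Theorem 3.4.** *Assume (i), (ii) and (iii).*

(a) *If $\alpha_n\in(0,1)$ decreases to zero, then $P(p_n\le\alpha_n\text{ infinitely often})$ is 0 or 1 according as*
$$\sum_n n^{-1}\alpha_n\log(1/\alpha_n)$$
*converges or diverges.*

(b) *$(\log n)(\log\log n)\min_{k\le n}p_k$ converges in distribution to a standard exponential variable.*

When written in terms of two-sided $p$-values, the integral test of Feller (1943) and the theorem of Darling and Erdős (1956) for normal sums take exactly these forms. The non-standard pivot, the constant $\kappa$ and the exponent $\gamma$ all disappear on this scale.

**Decreasing, unimodal and U-shaped hazards.** The four theorems also hold for nonincreasing hazards, with the order constraints reversed and $-a_0$ in (ii).

Suppose instead that $\lambda$ is continuous, and unimodal or U-shaped, with a unique turning point $M\ne t_0$ interior to $\{t\ge0:\overline H(t)>0\}$. Keep the conditions at $t_0$. Following Banerjee (2008), retain only those terms of $l_n$ whose times lie on the same side of an estimate $\hat M_n$ as $t_0$. The theorems hold for this statistic, provided that $\hat M_n\to M$ a.s. The changes needed for both extensions follow the proof of Theorem 3.1.

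## 4. Conclusion

The likelihood ratio for a monotone hazard is asymptotically pivotal as a process in the sample size. Continuous monitoring therefore requires only a change of critical value. The constant $c_\alpha$ can be simulated once from the Brownian sheet; we have not tabulated it or studied small samples.

The guarantees are asymptotic and hold at each fixed distribution. We do not claim uniformity over all monotone hazards, and exact calibration requires $\gamma$, as it does at a fixed sample size. Each record is also taken to be complete when it enters the analysis. With staggered recruitment, this can be arranged by censoring at a fixed age $t_1>t_0$ and using each record $t_1$ time units after recruitment, since the censoring law may have atoms. The use of partial records, and the necessity of (iii), are left open.

## Appendix

We use four known results.

**(F1)** (Komlós, Major and Tusnády (1975).) There are i.i.d. uniform variables $V_i$ and i.i.d. Brownian bridges $\beta_i$ on one probability space such that $\sup_y|\sum_{i\le n}\{1(V_i\le y)-y-\beta_i(y)\}|=O(\log^2n)$ a.s.

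**(F2)** (Deuschel and Stroock (1989).) Let $Z$ be a centred Gaussian element of a separable Banach space. Then $P(\|Z\|>r)\le Ce^{-r^2/C}$ for some $C$. Also, $Z/\sqrt x$ satisfies a large deviation principle with speed $x$. The rate function is half the squared Cameron–Martin norm, and has compact level sets.

**(F3)** (Nelson (1973); Gebelein (1941).) Let $Z'$ be an independent copy of $Z$, and let $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$, with $0\le\rho\le1$. Then $\mathbb E|f(Z)g(Z_\rho)|\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ and $|\operatorname{Cov}(f(Z),g(Z_\rho))|\le\rho\|f\|_2\|g\|_2$.

**(F4)** (Leadbetter, Lindgren and Rootzén (1983, Theorem 3.4.1).) Let $(\zeta_j)$ be stationary and strongly mixing. Suppose that $NP(\zeta_1>x_N)\to y<\infty$ and
$$\lim_{k\to\infty}\limsup_N N\sum_{2\le j\le N/k}P(\zeta_1>x_N,\ \zeta_j>x_N)=0.$$
Then $P(\max_{j\le N}\zeta_j\le x_N)\to e^{-y}$.

**Proof of Lemma 2.1.** (a) On the stated sets, the zeros of $\Delta_{w,c}$ stay bounded. For bounded $b$, so do the minimizers that define it. This gives the Lipschitz property. The identities follow by changes of variable.

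(b) The Gaussian process $(B_u)$ is continuous in $\mathcal W$, and its covariance depends on $u,u'$ only through $u-u'$. This proves the first assertion.

Let $\gamma=1$ and $X(z)=W_1(z)+z^2$. Recall that $\mathbb D=\int\{g^2-(g^0)^2\}$, where $g$ is the slope of the greatest convex minorant of $X$. The function $g^0$ is formed from the minorants on the two half-lines, by truncating the left slope above at 0 and the right slope below at 0.

Fix $b>0$, and take a large $L$ at which $X$ touches its minorant. Then $g=g^0$ beyond $L$. The integrals of $(g-b)_+$ and $(g^0-b)_+$ over $(-\infty,L]$ equal $X(L)-bL$, less the minimum of $X(z)-bz$ over $\mathbb R$ and over $[0,\infty)$ respectively. Their difference is $\Delta_{W_1,2}(b)_+$. Integrate over $b>0$, and treat the negative parts in the same way. This gives $\mathbb D=\Phi(W_1,2)=\Phi(\mathcal S_2W_1,1)$.

(c) By (2.1), $\mathbb D(\log s)=\Phi(W_s,s)/s$. The function $(s\wedge1)\arctan z$ is in the Cameron–Martin space of the sheet. So, for $s\ge1$, we can write $W_s=W_s^\perp+\zeta\arctan$, with $\zeta$ nondegenerate normal and independent of $W^\perp$. Fix $W^\perp$.

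Increasing $\zeta$ cannot decrease $\Delta_{W_s,s}(b)$. It increases it strictly if the left minimum is negative, which is so whenever $\Delta_{W_s,s}(b)>0$. Hence $\max_{1\le s\le e^U}\Phi^+(W_s,s)/\{sf(\log s)\}$ is nondecreasing in $\zeta$, and strictly increasing once positive. It equals 1 for at most one $\zeta$. The same conclusion holds for $\Phi^-$, which proves the second assertion.

Almost surely $\liminf_{z\uparrow0}W_1(z)/|z|=-\infty$, a property that does not involve $\zeta$. Thus $\Delta_{W_1,1}(0)$ is strictly increasing in $\zeta$, and is nonzero a.s. This gives $\mathbb D(0)>0$. ∎

### A.1. The strong approximation

The first lemma solves the isotonic problem one level at a time, in the spirit of the switching relation of Groeneboom (1985). Put
$$S_k(\theta)=\sum_{j\le k}(d_j-\theta E_j),\qquad \Delta_n(\theta)=\min_{k_0\le k\le k_n}S_k(\theta)-\min_{0\le k\le k_0}S_k(\theta).$$
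Subtracting $S_{k_0}$ from both minima shows that $\Delta_n$ is nonincreasing.

**Lemma A.1.** *For $\vartheta>0$,*
$$\log\xi_n(\vartheta)=\sup_{\theta'>0}\int_\vartheta^{\theta'}\Delta_n(\theta)\frac{d\theta}\theta.$$
*In particular, $\log\xi_n(\vartheta)$ is convex in $\log\vartheta$.*

**Proof.** Encode a nondecreasing vector by the nondecreasing function $j(\theta)=\#\{k:\lambda_k\le\theta\}$. Then
$$l_n(\lambda_1,\dots,\lambda_{k_n})-l_n(\vartheta,\dots,\vartheta)=\int_\vartheta^\infty\{S_{k_n}(\theta)-S_{j(\theta)}(\theta)\}\frac{d\theta}\theta-\int_0^\vartheta S_{j(\theta)}(\theta)\frac{d\theta}\theta .$$
The null constraint says that $j(\theta)\le k_0$ for $\theta<\vartheta$, and $j(\theta)\ge k_0$ for $\theta>\vartheta$.

Over any fixed range of indices, the largest minimizer of $S_k(\theta)$ is nondecreasing in $\theta$, and is the last index for large $\theta$. Both maxima can therefore be found by minimizing separately at each $\theta$. Their difference is $\int_\vartheta^\infty(\Delta_n)_+\,d\theta/\theta+\int_0^\vartheta(\Delta_n)_-\,d\theta/\theta$, which is the stated supremum. Its derivative in $\log\vartheta$ is $-\Delta_n(\vartheta)$. ∎

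Fix a small interval $J=[t_0-r_0,t_0+r_0]$, on a neighbourhood of which $\lambda$ and $\overline H$ are bounded away from 0 and $\infty$. Define
$$M_n(t)=\sum_{i\le n}\{\delta_i1(T_i\le t)-\Lambda(T_i\wedge t)\},\qquad v(t)=\int_{t_0}^t\lambda\overline H .$$

**Lemma A.2.** *The data and a Brownian sheet can be constructed so that*
$$\sup_{t\in J}|M_{\lfloor s\rfloor}(t)-M_{\lfloor s\rfloor}(t_0)-W_s(v(t))|=O(\log^2s)\quad\text{a.s.}$$

**Proof.** As in Burke, Csörgő and Horváth (1981), we code each censored observation by one uniform variable. Generate $(2\delta_i-1)T_i$ as the quantile transform of $V_i$ in (F1). The $i$th summand of $M_n(t)$ is then $\chi_t(V_i)$, where $\chi_t$ has total variation at most $2+2\Lambda(t_0+r_0)$. As a counting process martingale, it has mean zero and covariance $\int_0^{t\wedge t'}\lambda\overline H$.

Let $t$ range over a countable dense subset of $J$ containing $t_0$ and the endpoints. Integration by parts and (F1) give, uniformly in $t$,
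$$M_n(t)=-\sum_{i\le n}\int\beta_i\,d\chi_t+O(\log^2n).$$
After subtraction of their values at $t_0$, the Gaussian sums have the joint law of $W_n(v(t))$. On an extended space they can be written in that form. Right continuity extends the bound to $J$. Finally, $\sup_{n\le s\le n+1}\|W_s-W_n\|=O(\sqrt{\log n})$ a.s., by (F2) and the Borel–Cantelli lemma. ∎

Let $R(w)$ be the least $r\ge1$ such that $|w(z)|\le\psi(r\vee|z|)/4$ for all $z$.

**Lemma A.3.** *$\Gamma:=\sup_{u\ge0}R(B_u)^{2\gamma+1}/\log(2+u)$ is finite a.s.*

**Proof.** If $R(w)>r\ge1$, then $\|r^{-1/2}w(r\,\cdot)\|\ge r^{\gamma+1/2}/(8+8\gamma)$. This rescaling preserves the law of $(B_u)$. Applying (F2) in $C([0,1],\mathcal W)$ gives
$$P\Big(\sup_{0\le u\le1}R(B_u)>r\Big)\le C\exp(-r^{2\gamma+1}/C).$$
Now use stationarity and the Borel–Cantelli lemma. ∎

**Proof of Theorem 3.1.** Put $n=\lfloor s\rfloor$ and
$$c_0=\frac{a_0}{\theta_0\{\theta_0\overline H(t_0)\}^{\gamma}},\qquad \ell=(c_0^2s)^{-1/(2\gamma+1)},\qquad \epsilon=(s\ell)^{-1/2}=c_0\ell^\gamma .$$
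Build $B$ and $\mathbb D(\cdot)$ from the sheet $\mathcal S_{c_0}W$, with $W$ from Lemma A.2. Then $B_{\log s}(z)=\epsilon W_s(\ell z)$.

All estimates below hold a.s. for large $s$, and $C$ may be random. We have
$$\sup_t|N_n(t)/s-\overline H(t)|=O\big(\sqrt{\log s/s}\big),\qquad \sup_t|M_n(t)|=o(s),\qquad \sup_{t\in J}(t-T_{(k(t))})=O(\log s/s).$$
The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The second is the Glivenko–Cantelli theorem for monotone functions, since $\mathbb E\Lambda(T_1)\le1$. The third holds because, for a large fixed $C_1$, an interval of length $C_1\log n/n$ near $J$ contains no observation with probability at most $n^{-3}$.

Consequently, uniformly for $\theta\le2\theta_0$, and for $t$ in $J$ or equal to some $T_{(k)}$,
$$S_{k(t)}(\theta)-S_{k_0}(\theta)=M_n(t)-M_n(t_0)+\int_{t_0}^t(\lambda-\theta)N_n+O(\log s).\tag{A.1}$$

*Step 1: reduction to $J$.* There is $c_1>0$ such that, for $|\theta-\theta_0|\le c_1$, the integral in (A.1) exceeds $c_1s$ at both endpoints of $J$. By monotonicity of $\lambda$, it is no smaller beyond them. So (A.1) is positive at all $T_{(k)}\notin J$, and both minima in $\Delta_n(\theta)$ may be taken over indices $k(t)$ with $t\in J$.

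*Step 2: local coordinates.* For $t\in J$, put $z=v(t)/\ell$ and $\theta=\theta_0(1+\epsilon b)$. Let $Q_n(z,b)$ be $\epsilon$ times the left side of (A.1). By Lemma A.2,
$$Q_n(z,b)=B_{\log s}(z)+\int_0^z(\rho_1\phi-\rho_2b)+O(\epsilon\log^2s),$$
where, as functions of the original time $t$,
$$\rho_2=\frac{\theta_0N_n}{s\lambda\overline H},\qquad \rho_1=\rho_2\,\frac{\lambda-\theta_0}{\theta_0c_0\phi(v)} .$$
Both are $1+O(\omega(|t-t_0|))+O(\sqrt{\log s/s})$, with a nonrandom constant in the first error. If $r_0$ was chosen small, both lie in $[1/2,2]$.

Put $Q(z,b)=B_{\log s}(z)+\psi(z)-bz$ and $\Delta=\Delta_{B_{\log s},1}$. Take any $r=r_s\ge R(B_{\log s})$ with $r^{2\gamma+1}=O(\log\log s)$, as Lemma A.3 permits. Let $|b|\le3r^\gamma$.

For $|z|\ge r$, both $Q$ and $Q_n$ are at least $\psi(z)/4-6r^\gamma|z|-1$. This is positive for $|z|\ge Kr$, where $K$ depends only on $\gamma$. Both functions vanish at 0, so their one-sided minima are attained in $|z|\le Kr$.

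On that range, $|t-t_0|\le s^{-1/(2\gamma+1)}\log s$. Hence $|Q_n-Q|\le C\eta_sr^{1+\gamma}$ and $|Q|\le Cr^{1+\gamma}$ there. It follows that
$$|\epsilon\Delta_n(\theta_0(1+\epsilon b))-\Delta(b)|\le C\eta_sr^{1+\gamma},\qquad|\Delta(b)|\le Cr^{1+\gamma}.\tag{A.2}$$

*Step 3: locating the maxima.* At $b=3r^\gamma$ we have $\min_{z\le0}Q\ge-\psi(r)/4$ and $Q(r,b)\le5\psi(r)/4-3r^{1+\gamma}$. Thus $\Delta(3r^\gamma)\le-\frac32r^{1+\gamma}$. Symmetrically, $\Delta(-3r^\gamma)\ge\frac32r^{1+\gamma}$. By (A.2),
$$\mp\,\epsilon\Delta_n(\theta_0(1\pm3\epsilon r^\gamma))\ge r^{1+\gamma}.\tag{A.3}$$
Since $\Delta$ and $\Delta_n$ are monotone, Lemma A.1 gives
$$2\log\xi_n(\theta_0)=2\max_{|a|\le3r^\gamma}\int_0^a\frac{\epsilon\Delta_n(\theta_0(1+\epsilon b))}{1+\epsilon b}\,db,\qquad \mathbb D(\log s)=2\max_{|a|\le3r^\gamma}\int_0^a\Delta .$$
Take $r=R(B_{\log s})$, and note that $\epsilon r^\gamma=O(\eta_s)$. Then (A.2) yields
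$$|2\log\xi_n(\theta_0)-\mathbb D(\log s)|\le C\eta_sR(B_{\log s})^{2\gamma+1}.$$
Lemma A.3 now proves (3.1). For large $m$, the supremum in (3.2) is at most $C\sup_{s\ge m}\eta_s$ times a variable which, by stationarity, has the law of $\Gamma$. This proves (3.2). ∎

**The other shapes.** For a nonincreasing hazard, use $j(\theta)=\#\{k:\lambda_k>\theta\}$ in Lemma A.1. The same formula results, with $\Delta_n=\max_{k\ge k_0}S_k-\max_{k\le k_0}S_k$. The preceding proof then applies to $-S_k$, $-\Delta_n$ and $-W$, with $\theta=\theta_0(1-\epsilon b)$.

For a unimodal or U-shaped hazard, only the range of indices changes. Observation times become dense near $M$, so the times in this range pass $M$ by at most $o(1)$. Such times change the integral in (A.1) by $o(s)$ from its value at $M$, and Step 1 remains valid. The rest of the Appendix uses the data only through Theorem 3.1, Lemma A.1 and (A.3).

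### A.2. Extremes of the pivotal process

Let $\mathcal H$ be the set of absolutely continuous $h$ with $h(0)=0$ and $|h|^2:=\int\dot h^2<\infty$. This is the Cameron–Martin space of $W_1$. Put $\nu=(1-\kappa)/\kappa$. For $a>0$, put $z_*=(\nu a/2)^q$ and define $h_a\in\mathcal H$ by
$$\dot h_a=\frac a\kappa1_{(-z_*,0)}+\frac{(a-\phi)_+}{1+\kappa}1_{(0,\infty)}.$$
Its squared norm is proportional to $a^{2+q}$. Let $h^+$ be the member of this family with $\kappa|h^+|^2=1$, and let $h^-=h^+(-\,\cdot)$.

**Lemma A.4.** *For $h\in\mathcal H$, $\Phi(h,1)\le\kappa|h|^2$. For $h\ne0$, equality holds exactly when $h$ or its reflection is some $h_a$.*

**Proof.** By reflection, it suffices to bound $2\int_0^a\Delta_{h,1}$ for $a>0$. Put $y=\phi+\dot h$ and $y^*=\phi+\dot h_a$.

The negative of the left minimum is at most $\int_{-\infty}^0(y-b)_+$. Pointwise on $z<0$,
$$\begin{aligned}2\int_0^a(y-b)_+\,db&=\max_{0\le\beta\le a}\{\kappa\dot h^2+2\beta\phi+\nu\beta^2-\kappa(\dot h-\beta/\kappa)^2\}\\&\le\kappa\dot h^2+(\nu a^2+2a\phi)_+ .\end{aligned}$$
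Since $2\beta\phi+\nu\beta^2$ is strictly convex in $\beta$, equality at $z\ne-z_*$ holds exactly when $\dot h=\dot h_a$.

On $z>0$, the function $y^*$ is positive, continuous and strictly increasing. Let $z_b$ be the length of $\{z>0:y^*(z)<b\}$. The right minimum is at most $\int_0^{z_b}(y-b)$, and
$$\begin{aligned}2\int_0^a\!\int_0^{z_b}(y-b)\,dz\,db&=\int_0^{a^q}\{(y-y^*)^2-(y-a)^2\}\\&=\int_0^{a^q}\Big\{\kappa\dot h^2-\kappa(\dot h-\dot h_a)^2-\frac\kappa{1+\kappa}(a-\phi)^2\Big\}.\end{aligned}$$
Adding the two bounds and using (3.3), we obtain
$$2\int_0^a\Delta_{h,1}\le\kappa|h|^2+\frac{2a^{2+q}}{1+q}\Big\{\Big(\frac\nu2\Big)^{1+q}-\frac\kappa{(1+\kappa)(2+q)}\Big\}=\kappa|h|^2 .$$
Equality forces $h=h_a$.

Conversely, let $h=h_a$. Then $y^*<0$ to the left of $-z_*$, and $y^*>a(1+\nu/2)$ on $(-z_*,0)$. So, for $0\le b<a(1+\nu/2)$, the unique left and right minimizers are $-z_*$ and $z_b$. Every bound above is then an equality. ∎

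From now on, $a$, $z_*$ and $z_b$ refer to $h^+$. The proof shows that $a$ maximizes $a'\mapsto\int_0^{a'}\Delta_{h^+,1}$, so it is a zero of $\Delta_{h^+,1}$. It is the only zero, since $z_*>0$ makes that function strictly decreasing near $a$.

**Lemma A.5.** *Let $L(v)=2\int_0^a\{v(z_b)-v(-z_*)\}\,db$. If $w_j\to h^+$ and $v_j\to v$ in $\mathcal W$, $\sigma_j\to\sigma$ in $\mathbb R$, and $t_j\downarrow0$, then*
$$t_j^{-1}\{\Phi(w_j+t_jv_j,1+t_j\sigma_j)-\Phi(w_j,1)\}\to L(v).$$
*Moreover, $L(W_1)$ has the $N(0,4\kappa)$ law.*

**Proof.** Let $\Delta_j$ and $\Delta_j'$ correspond to the unperturbed and perturbed arguments, and let $a_j$ and $a_j'$ be zeros of these functions. Both zeros tend to $a$. The difference of the two values of $\Phi$ lies between $2\int_0^{a_j}(\Delta_j'-\Delta_j)$ and $2\int_0^{a_j'}(\Delta_j'-\Delta_j)$. The integrand is $O(t_j)$, locally uniformly.

A perturbation changes a minimum by an amount between its values at the old and the new minimizer. For $0<b<a$, these minimizers converge to $z_b$ on the right and to $-z_*$ on the left. By dominated convergence, the difference quotient tends to $L(v+\sigma\psi)$.

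The function $c\mapsto\Phi(h^+,c)=\Phi(\mathcal S_ch^+,1)$ is maximal at $c=1$, by Lemma A.4 and because $\mathcal S_c$ preserves $|\cdot|$. Hence $L(\psi)=0$.

Finally, for $v\in\mathcal H$, Fubini's theorem gives $L(v)=2\kappa\int\dot h^+\dot v$. So $L(W_1)$ has variance $4\kappa^2|h^+|^2=4\kappa$. ∎

The process $e^{-u/2}W_{e^u}$ is Markov, with correlation $\rho=e^{-d/2}$ at lag $d$. Let the event $\mathcal A$ be determined by $\{W_s:s\le e^u\}$, and $\mathcal A'$ by $\{W_s:s\ge e^{u+d}\}$. Apply (F3) to their conditional probabilities given $W_{e^u}$ and $W_{e^{u+d}}$. These lie in $[0,1]$, so
$$P(\mathcal A\cap\mathcal A')\le\{P(\mathcal A)P(\mathcal A')\}^{1/(1+\rho)},\qquad|\operatorname{Cov}(1_{\mathcal A},1_{\mathcal A'})|\le\rho\{P(\mathcal A)P(\mathcal A')\}^{1/2}.\tag{A.4}$$

**Theorem A.1.** *Put $\mu(x)=xG(x)/(2\kappa)$. For fixed $U>0$ and $y\in\mathbb R$, as $x\to\infty$,*
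$$\log G(x)\sim-\frac x{2\kappa},\qquad\frac{G(x+y)}{G(x)}\to e^{-y/(2\kappa)},\qquad P\Big(\max_{0\le u\le U}\mathbb D(u)\ge x\Big)\sim U\mu(x).$$
*In particular, $\mu(x)\sim G(x)\log(1/G(x))$.*

The proof divides the mean time spent above a level by the mean time spent there after a first crossing. This is the sojourn principle of Berman (1982) and Aldous (1989). It lets us find the crossing rate without an exact formula for $G$.

**Proof.** Put $D(u)=x\Phi(B_u/\sqrt x,1)=\Phi(\mathcal S_{\sqrt x}B_u,1)$. This process has the law of $\mathbb D(\cdot)$. Let $\tau=\inf\{u\ge0:D(u)\ge x\}$. It suffices to treat $y\ge0$.

*Step 1: where crossings occur.* Apply (F2) in $C([0,U],\mathcal W)$. The paths that meet a closed set $F\subset\mathcal W$ form a closed set. By the contraction principle, a path through $h$ has rate at least $|h|^2/2$. Hence
$$\limsup_{x\to\infty} x^{-1}\log P(B_u/\sqrt x\in F\text{ for some }u\le U)\le-\inf_{F\cap\mathcal H}|h|^2/2 .$$
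Take $F=\{\Phi(\cdot,1)\ge1\}$ and use Lemma A.4. For a matching lower bound, use the open set $\{\Phi(\cdot,1)>1\}$, which contains $h_{a'}$ for all $a'>a$. We obtain
$$G(x)=e^{-x/(2\kappa)+o(x)},\qquad P(\tau\le U)=e^{-x/(2\kappa)+o(x)}.\tag{A.5}$$
Removing open balls about $h^\pm$ from $F$ strictly increases the infimum, by Lemma A.4 and compactness of the level sets. Thus, for each $r>0$,
$$P\big(\tau\le U,\ \min\nolimits_\pm\|B_\tau/\sqrt x-h^\pm\|\ge r\big)=o(G(x)/x).\tag{A.6}$$

*Step 2: the sojourn after a crossing.* On $\{0<\tau<\infty\}$, the point $w=B_\tau/\sqrt x$ satisfies $\Phi(w,1)=1$. By the strong Markov property of the sheet and (2.1), the conditional law of $D(\tau+u)$ is that of
$$D_w(u)=xe^{-u}\,\Phi\big(w+\sqrt{(e^u-1)/x}\;Z,\ e^u\big),$$
where $Z$ is two-sided Brownian motion.

By Lemma A.5 with $v=0$, and by reflection, there is $r_1>0$ such that $\Phi(w,c)-\Phi(w,1)\le(c-1)/2$ whenever $\min_\pm\|w-h^\pm\|\le r_1$ and $1\le c\le1+r_1$. Put $u_0=\log(1+r_1)$ and
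$$\Theta_x(w)=\int_0^{xu_0}P\{D_w(t/x)>x+y\}\,dt .$$
We claim that
$$\Theta_x(w)\to2\kappa e^{-y/(2\kappa)}\quad\text{as }x\to\infty\text{ and }w\to h^\pm\text{ with }\Phi(w,1)=1.\tag{A.7}$$

For fixed $t>0$, Lemma A.5 shows that $D_w(t/x)-x$ converges in law to $N(-t,4\kappa t)$. To dominate the integrand, let $u\le u_0$. By the choice of $r_1$ and the Lipschitz property, $\Phi(w+v,e^u)>e^u$ implies $\|v\|\ge c_2(e^u-1)$ for a fixed $c_2>0$. The integrand is therefore at most $P(\|Z\|\ge c_2\sqrt t)$, which is integrable. Hence
$$\Theta_x(w)\to\int_0^\infty P\{N(-t,4\kappa t)>y\}\,dt .$$
The $N(-t,4\kappa t)$ density at $z>0$, integrated over $t>0$, equals $e^{-z/(2\kappa)}$. This proves (A.7).

*Step 3: two evaluations of the mean sojourn.* Let
$$\Sigma=1\{0<\tau\le U\}\int_\tau^{\tau+u_0}1\{D(u)>x+y\}\,du .$$
Since $\Theta_x\le xu_0$, (A.6) and (A.7) give
$$x\,\mathbb E\Sigma=\{2\kappa e^{-y/(2\kappa)}+o(1)\}P(0<\tau\le U)+o(G(x)).\tag{A.8}$$
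On the other hand, $D(u)>x+y$ implies $\tau\le u$, so
$$\mathbb E\Sigma=\int_0^{U+u_0}P\{D(u)>x+y,\ (u-u_0)_+<\tau\le U\}\,du .$$
The integrand is at most $G(x+y)$. For fixed $0\le u'<u$, (A.4) and (A.5) show that
$$P\{\tau\le u',\ D(u)>x+y\}=o(G(x+y)).$$
Use this with $u'=(u-u_0)_+$ when $0<u\le U$, and with $u'=U$ when $u>U$. The integrand divided by $G(x+y)$ tends to 1 in the first case and to 0 in the second. Thus $\mathbb E\Sigma\sim UG(x+y)$.

For $y=0$, (A.8) now gives $P(0<\tau\le U)\sim U\mu(x)$. The remaining term, $P(\tau=0)=G(x)$, is negligible. Substituting back into (A.8) for general $y$ gives the ratio limit. ∎

**Lemma A.6.** *Let $\zeta_j=\max_{[j-1,j]}\mathbb D(u)$, and let $y_j\to\infty$. Then $P(\zeta_j\ge y_j\text{ infinitely often})$ is 0 or 1 according as $\sum\mu(y_j)$ converges or diverges. In particular,*
$$\limsup_{u\to\infty}\mathbb D(u)/\log u=2\kappa\quad\text{a.s.}\tag{A.9}$$

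**Proof.** By Theorem A.1, $P(\zeta_j\ge y_j)\sim\mu(y_j)$. This settles the convergent case. By the second bound in (A.4), the variance of $\sum_{j\le N}1\{\zeta_j\ge y_j\}$ is at most a constant times its mean. Chebyshev's inequality then settles the divergent case. For (A.9), take $y_j=2\kappa(1\pm\varepsilon)\log j$, for which $\mu(y_j)=j^{-(1\pm\varepsilon)+o(1)}$. ∎

### A.3. The remaining theorems

**Proof of Theorem 3.2.** Combine (A.9) with (3.1), whose error is $o(\log\log s)$. ∎

**Proof of Theorem 3.3.** Put
$$\mathbb S_\varepsilon=\sup_{u\ge0}\{\mathbb D(u)-f(u)+\varepsilon\log(2+u)\}.$$
By (A.9), the expression in braces tends a.s. to $-\infty$, uniformly for $\varepsilon$ near 0. So these suprema are attained in one random compact interval, and $\mathbb S_\varepsilon\to\mathbb S$ as $\varepsilon\to0$.

We have $\mathbb S\ge\mathbb D(0)>0$. If $\mathbb S=y>0$, then $\max_{[0,U]}\mathbb D(u)/(y+f(u))=1$ for some integer $U$. Hence $\mathbb S$ has no atoms, by Lemma 2.1(c).

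Let $\mathbb S_{\varepsilon,m}$ be the supremum restricted to the grid $\{\log(n/m):n\ge m\}$. By continuity, it tends a.s. to $\mathbb S_\varepsilon$. For small $\varepsilon>0$, (3.2) and stationarity place the coverage probability between
$$P(\mathbb S_{\varepsilon,m}\le c_\alpha)-o(1)\quad\text{and}\quad P(\mathbb S_{-\varepsilon,m}\le c_\alpha)+o(1).$$
Let $m\to\infty$ and then $\varepsilon\to0$ to obtain the limit $1-\alpha$.

The sets are intervals by Lemma A.1. Write $x_n=O(\log\log n)$ for their critical values. Use (A.3) with $s=n$ and $r=R(B_{\log n})\vee x_n^{1/(2\gamma+1)}$. If $|\theta/\theta_0-1|\ge4\epsilon r^\gamma$, then Lemma A.1 and monotonicity of $\Delta_n$ give, eventually,
$$2\log\xi_n(\theta)\ge\frac{2r^{2\gamma+1}}{1+4\epsilon r^\gamma}>x_n .$$
Since $\epsilon r^\gamma$ has the stated order, the proof is complete. ∎

**Proof of Theorem 3.4.** Under (iii), the error in (3.1) tends to zero a.s.

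(a) Let $x_n$ be the least solution of $G(x)=\alpha_n$. Then $x_n\uparrow\infty$, and $p_n\le\alpha_n$ exactly when $2\log\xi_n(\theta_0)\ge x_n$. Put $y_j=x_{\lceil e^j\rceil}$. By Cauchy condensation and Theorem A.1, the stated series converges exactly when $\sum\mu(y_j)$ does. Replacing $y_j$ by $y_j\pm1$ does not affect this.

In the convergent case, Lemma A.6 gives $\zeta_{j+1}<y_j-1$ eventually. So, for large $j$, $2\log\xi_n(\theta_0)<y_j\le x_n$ whenever $e^j\le n<e^{j+1}$.

In the divergent case, $\zeta_j\ge y_j+1$ infinitely often. For each large such $j$, some $n\in[\lfloor e^{j-1}\rfloor,e^j]$ has $2\log\xi_n(\theta_0)\ge y_j\ge x_n$.

(b) Fix $y>0$, and choose $x_N$ with $G(x_N)=y/(N\log N)$. Put $\mathcal A_j=\{\zeta_j>x_N\}$ and $\pi=P(\mathcal A_1)$. Theorem A.1 gives $N\pi\to y$, and $(\zeta_j)$ is strongly mixing by (A.4). We check the remaining condition of (F4).

Theorem A.1 with $U=2$ gives $P(\mathcal A_1\cap\mathcal A_2)=2\pi-P(\mathcal A_1\cup\mathcal A_2)=o(\pi)$. For $j\ge3$, (A.4) gives
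$$P(\mathcal A_1\cap\mathcal A_j)\le\pi^{2/(1+\rho_j)},\qquad\rho_j=e^{-(j-2)/2}.$$
There are $O(\log\log N)$ indices with $\rho_j\log(1/\pi)>1$, and together they contribute $o(1/N)$. Every other term is at most $\pi^{2-2\rho_j}\le e^2\pi^2$. The upper limit in (F4) is thus at most $e^2y^2/k$.

It follows that $P(\max_{[0,N]}\mathbb D(u)\le x_N)\to e^{-y}$ for every $y>0$. So $U\log U\cdot G(\max_{[0,U]}\mathbb D(u))$ is asymptotically standard exponential, first for integer $U$ and then, by monotonicity, for real $U$.

Finally, $\max_{k\le n}2\log\xi_k(\theta_0)$ and $\max_{[0,\log n]}\mathbb D(u)$ both tend to infinity a.s., so by (3.1) their difference tends to zero. Theorem A.1 and monotonicity give $G(x+o(1))\sim G(x)$. Taking $U=\log n$ completes the proof. ∎
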